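\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sr}{\operatorname{srank}}
\newcommand{\hsr}{\widehat{\operatorname{srank}}}

\title{A Short Proof of the Client--Server Stable Rank Gap\\
in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank updates in Federated Learning (FL) have been motivated by a theorem
of Park and Klabjan: under Wigner noise, a client's Hessian has a larger
limiting stable rank than the server's, by an explicit amount that decreases
with the client's sample size. We give a short proof with the same constants.
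One change of variable makes each normalized outlier an affine function of the
noise parameter, and the bound, its positivity and its monotonicity then follow
without differentiation. We also derive the underlying eigenvalue limits
directly, without free probability, local laws or any cited result on deformed
matrices. Finally, we show that the original ``limiting stable rank'' is
asymptotically four times the actual stable rank, and we determine the actual
gap to leading order.
\end{abstract}

\section{Introduction}

In federated learning (FL, \cite{mcmahan}), each client optimizes a loss built
from a small part of the data, so its Hessian is noisier than the server's.
Park and Klabjan \cite{pk} model both Hessians as a fixed low-rank matrix plus
Wigner noise. Their main theorem \cite[Theorem~3.2]{pk} bounds the difference
between the two limiting stable ranks from below, and it is the starting point
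for their algorithm FedLoRU. This paper concerns that theorem, and not their
separate results on gradient alignment and on the convergence of FedLoRU.

The original argument has two stages. The first locates the extreme eigenvalues
through free convolution, subordination, the $\mathcal R$-transform and the
moment--cumulant formula. The second splits the gap into three sums, expands
the resulting rational functions, and obtains monotonicity from two derivative
computations.

We replace the first stage by an eigenvalue count at a real point, and the
second by one observation. If $t$ is the spectral norm of the true Hessian and
$\tau$ is the noise level, then
\begin{equation}\label{eq:idea}
\frac{y+\tau^2/y}{t+\tau^2/t}=(1-w)\frac yt+w\frac ty,
\qquad
\frac{2\tau}{t+\tau^2/t}=2\sqrt{w(1-w)},
\qquad\text{where } w=\frac{\tau^2}{t^2+\tau^2}.
\end{equation}
The limiting stable rank is a sum of squares of such ratios with $0<y\le t$.
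The hypothesis of the theorem says that $w\le 1/2$, and in this range both
ratios are visibly nondecreasing in $w$.

Our contributions are as follows.
\begin{enumerate}
\item We prove the inequality of \cite{pk}, with its constants, positivity and
monotonicity, in half a page from (\ref{eq:idea}).
\item We give a short proof of the almost sure eigenvalue limits, for arbitrary
eigenvectors of the true Hessian. The only random matrix results that we cite
are the semicircle law and the convergence of the norm of a Wigner matrix, both
of which the original proof also uses.
\item We repair two steps in \cite{pk} that connect the inequality to the random
Hessians, and show that the actual stable rank gap is positive and of the order
of the dimension.
\end{enumerate}

\section{Related Work}

\paragraph{Random matrix models of Hessians}
Granziol et al.\ \cite{granziol} and Baskerville et al.\ \cite{baskerville}
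describe the outliers of a batch Hessian by an additive noise model. Park and
Klabjan \cite{pk} adapt this model to FL and introduce the stable rank
comparison. Theorem~\ref{thm:main} is theirs, and we know of no other proof of
it.

\paragraph{Outliers of deformed Wigner matrices}
The limits in Proposition~\ref{prop:eig} are well known. They are the Wigner
form of the transition of Baik, Ben Arous and P\'ech\'e \cite{bbp}, established
under various hypotheses in \cite{peche,cdf,prs,rs}. The reduction to a small
compression of the resolvent follows Benaych-Georges and Nadakuditi \cite{bgn};
we use it in the counting form known as the Birman--Schwinger principle. Noiry
\cite{noiry} and Au \cite{au} locate outliers through the spectral measure in
the direction of a spike, and we also use spectral measures in a fixed
direction.

\paragraph{Quadratic forms of the resolvent}
Lemma~\ref{lem:iso} is a weak form of the isotropic semicircle law of Knowles
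and Yin \cite{ky}. The closest argument to ours is that of Pizzo, Renfrew and
Soshnikov \cite{prs}, who also treat the mean and the fluctuations separately,
using cumulant expansions of the resolvent. Since no rate is needed here, a
count of walks and a convexity argument suffice. Applying Talagrand's
inequality to convex functions of a random matrix is an idea from
\cite{gz,akv}.

\section{Analyzing the Stable Rank Gap in FL}

This section states the model and the results. The proofs are in
Appendix~\ref{app}.

\paragraph{Notation and problem setup}
Fix $\theta_1>\dots>\theta_p>0>\theta_{p+1}>\dots>\theta_k$, where $k=p+q$. Let
$\theta_0$ be one of these numbers with the largest absolute value, and put
$t=|\theta_0|$. For each $R>k$, the true Hessian $H^R_{\rm true}$ is a
deterministic symmetric $R\times R$ matrix with non-zero eigenvalues
$\theta_1,\dots,\theta_k$. The server holds $N$ samples and a client holds
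$M<N$. Their Hessians are
\begin{equation}\label{eq:model}
H_n^R=H^R_{\rm true}+\tau_nW,\qquad \tau_n=\sigma s_n,\qquad n\in\{M,N\},
\end{equation}
where $\sigma>0$ and $s_n\in(0,1)$ is strictly decreasing in $n$. The Wigner
matrix $W=R^{-1/2}(\xi_{ij})_{i,j\le R}$ is symmetric, and the $\xi_{ij}$,
$i\le j$, are i.i.d.\ with mean $0$, variance $1$ and finite fourth moment. The
last condition is implicit in \cite{pk}: the proof there uses the almost sure
convergence of the extreme eigenvalues of $W$, for which it is necessary
\cite{by}. We take limits for each Hessian separately, so the two may share $W$
or use different copies of it. Eigenvalues $\lambda_i$ are listed in decreasing
order. As in \cite{pk}, we write
\[
g_n^{-1}(\theta)=\theta+\tau_n^2/\theta,\qquad U_n=-L_n=2\tau_n .
\]

\subsection{Higher Limiting Stable Rank of Clients}

We begin with the extreme eigenvalues.

\begin{proposition}[Limiting eigenvalues]\label{prop:eig}
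Almost surely, for every fixed $i\ge1$, as $R\to\infty$,
\[
\lambda_i(H_n^R)\to
\begin{cases}
g_n^{-1}(\theta_i)&\text{if $i\le p$ and $\theta_i>\tau_n$},\\
U_n&\text{otherwise.}
\end{cases}
\]
The same statement applied to $-H_n^R$ gives the smallest eigenvalues.
\end{proposition}

\paragraph{Limiting stable rank}
The stable rank of a matrix $A$ is $\sr(A)=\|A\|_F^2/\|A\|_2^2$. Park and
Klabjan set
\[
\cP_n=\{j\le p: g_n^{-1}(\theta_j)>U_n\},\qquad
\cQ_n=\{j>p: g_n^{-1}(\theta_j)<L_n\}.
\]
They assign the value $g_n^{-1}(\theta_j)$ to each $j\in\cP_n\cup\cQ_n$, and an
edge value, $U_n$ or $L_n$, to each of the other $B_n=R-|\cP_n\cup\cQ_n|$
eigenvalues. Their limiting stable rank \cite[Appendix~A.4]{pk} is therefore
\begin{equation}\label{eq:def}
\hsr(H_n)=\frac{\sum_{j\in\cP_n\cup\cQ_n}g_n^{-1}(\theta_j)^2+B_nU_n^2}
{g_n^{-1}(\theta_0)^2}.
\end{equation}

\begin{theorem}[Park and Klabjan]\label{thm:main}
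If $\theta_0^2\ge\sigma^2s_M^2$, then
\begin{multline}\label{eq:main}
\hsr(H_M)-\hsr(H_N)\ge
\frac{s_M^2-s_N^2}{g_M^{-1}(\theta_0)^2\,g_N^{-1}(\theta_0)^2}\\
\times\Biggl[\sum_{j\in\cP_N\cup\cQ_N}8\sigma^4s_Ms_N
\left|\frac{\theta_0}{\theta_j}-\frac{\theta_j}{\theta_0}\right|
+4\sigma^2B_N\left(\theta_0^2-\frac{\sigma^4s_M^2s_N^2}{\theta_0^2}\right)\Biggr].
\end{multline}
The right-hand side is positive and decreases as $M$ increases.
\end{theorem}

The set $\cP_n\cup\cQ_n$ is meant in \cite{pk} to index the outliers. However,
it equals $\{j:|\theta_j|\ne\tau_n\}$, whereas Proposition~\ref{prop:eig} gives
an outlier only when $|\theta_j|>\tau_n$. The distinction disappears if every
$|\theta_j|\ge\tau_M$. Appendix~\ref{app:disc} shows that, with the true
outlier sets, the theorem holds in general with $4$ in place of $8$, and that
$4$ is then optimal.

\subsection{Higher Actual Stable Rank of Clients}

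Next, we turn from formula (\ref{eq:def}) to the random matrices themselves.

\begin{theorem}\label{thm:actual}
If $\theta_0^2\ge\sigma^2s_M^2$, then almost surely
$\hsr(H_n)/\sr(H_n^R)\to4$ for $n\in\{M,N\}$, and
\begin{equation}\label{eq:actual}
\frac{\sr(H_M^R)-\sr(H_N^R)}{R}\to
\frac{\sigma^2(s_M^2-s_N^2)}{g_M^{-1}(\theta_0)^2\,g_N^{-1}(\theta_0)^2}
\left(\theta_0^2-\frac{\sigma^4s_M^2s_N^2}{\theta_0^2}\right).
\end{equation}
This limit is positive and decreases as $M$ increases.
\end{theorem}

Thus the client does have the larger stable rank in high dimension, although
the intermediate claim $|\sr-\hsr|\to0$ in \cite{pk} is false. Formula
(\ref{eq:def}) places the whole bulk at the edges $\pm2\tau_n$, while the mean
square of the bulk is $\tau_n^2$. If $B_N$ is instead read as counting only the
eigenvalues within $o(1)$ of an edge, then $B_N=o(R)$ by the semicircle law and
interlacing. In that reading, (\ref{eq:actual}) shows that (\ref{eq:main})
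holds for the actual stable ranks, almost surely for all large $R$.

\section{Conclusion}

The client--server stable rank gap is governed by the single parameter
$w=\tau^2/(t^2+\tau^2)$. In this parameter the normalized outliers are affine
and the bulk contributes a multiple of $w(1-w)$, which increases up to the
threshold $\tau=t$. This gives the bound of Park and Klabjan, explains their
hypothesis, and identifies the leading term of the actual gap.

\appendix
\section{Proof of the Main Theorems}\label{app}

We first collect the probabilistic tools, and then prove the three results in
order. The proof of Theorem~\ref{thm:main} in Appendix~\ref{app:main} is
deterministic and can be read on its own.

\subsection{Useful Lemmas}

Let $\mu$ be the semicircle law, with density $\sqrt{4-x^2}/(2\pi)$ on
$[-2,2]$. For $z=y+1/y$ with $y>1$, we have
$\int(z-x)^{-1}d\mu(x)=(z-\sqrt{z^2-4})/2=1/y$.

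\begin{lemma}[Classical facts]\label{lem:classical}\leavevmode
\begin{enumerate}
\item[(a)] \emph{(Wigner; \cite[Section~2.1]{agz}, \cite[Chapter~2]{bs}.)}
The empirical spectral measure of $W$ converges weakly to $\mu$ almost surely.
If the $\xi_{ij}$ are bounded, then
$R^{-1}\E\operatorname{tr}W^m\to\int x^md\mu$ for every $m$.
\item[(b)] \emph{(Bai and Yin \cite{by}.)} Almost surely $\|W\|_2\to2$.
\item[(c)] \emph{(Talagrand \cite[Theorem~6.6]{tal}.)} A convex $L$-Lipschitz
function $F$ of independent variables with values in $[-K,K]$ satisfies
$\mathbb P(|F-\operatorname{med}F|\ge\varepsilon)
\le4\exp(-\varepsilon^2/(16K^2L^2))$, where $\operatorname{med}F$ is a median.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:iso}
Suppose that the $\xi_{ij}$ are bounded. Let $v=v^R\in\R^R$ be deterministic
unit vectors, and let $z=y+1/y$ with $y>1$. Then $v^\top(zI-W)^{-1}v\to1/y$
almost surely.
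\end{lemma}

\begin{proof}
(i) \emph{The mean.} Fix $m$. For $i\ne j$, expand $\E(W^m)_{ij}$ over walks of
length $m$ from $i$ to $j$. A walk contributes $O(R^{-m/2})$, and contributes
zero unless each of its edges is used at least twice. Since $i\ne j$, some edge
is used an odd number of times. A contributing walk thus has at most $(m-1)/2$
distinct edges, and hence at most $(m-3)/2$ vertices besides $i$ and $j$. So
$\E(W^m)_{ij}=O(R^{-3/2})$, and the off-diagonal part of $\E W^m$ has Frobenius
norm $O(R^{-1/2})$. By symmetry, each diagonal entry equals
$R^{-1}\E\operatorname{tr}W^m$. Hence $\E\,v^\top W^mv\to\int x^md\mu$ by
Lemma~\ref{lem:classical}(a). The method of moments now gives
\begin{equation}\label{eq:mean}
\E\,v^\top f(W)v\to\int f\,d\mu\qquad\text{for every bounded continuous }f.
\end{equation}

(ii) \emph{Concentration.} Put $\delta=(z-2)/2$, $f(x)=1/\max(z-x,\delta)$, and
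\[
F=\max_{\|u\|\le1/\delta}\bigl(2u^\top v-u^\top(zI-W)u\bigr).
\]
As a function of $(\xi_{ij})_{i\le j\le R}$, this is a maximum of affine
functions with Lipschitz constant at most $\delta^{-2}\sqrt{2/R}$. By
Lemma~\ref{lem:classical}(c) and Borel--Cantelli, $F-\operatorname{med}F\to0$
almost surely. By Lemma~\ref{lem:classical}(b), almost surely
$zI-W\succeq\delta I$ for all large $R$. The maximum is then attained at
$u=(zI-W)^{-1}v$, so
\[
F=v^\top(zI-W)^{-1}v=v^\top f(W)v .
\]
Thus $v^\top f(W)v-\operatorname{med}F\to0$ almost surely. As $f$ is bounded,
so are the medians. Dominated convergence and (\ref{eq:mean}) give
$\operatorname{med}F\to\int f\,d\mu=1/y$, and the lemma follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:eig}}

\begin{proof}
By scaling, assume $\tau_n=1$, and write $H=H^R_{\rm true}$. We may also assume
that the $\xi_{ij}$ are bounded. Indeed, truncating, centering and rescaling
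them gives bounded $\xi'_{ij}$ with mean $0$, variance $1$ and
$\E(\xi_{ij}-\xi'_{ij})^2\le\varepsilon^2$. Lemma~\ref{lem:classical}(b),
applied to the rescaled difference, gives $\limsup\|W-W'\|_2\le2\varepsilon$.
Replacing $W$ by $W'$ therefore moves each eigenvalue by at most
$2\varepsilon+o(1)$, and $\varepsilon$ is arbitrary.

Write $H=V\Theta V^\top$, where $\Theta=\operatorname{diag}(\theta_1,\dots,
\theta_k)$ and $V^\top V=I_k$. Fix a rational $y>1$ different from all
$\theta_j$, and put $z=y+1/y$. Almost surely, $A=zI-W$ is positive definite for
large $R$, and then
\[
H+W-zI=A^{1/2}\bigl(A^{-1/2}HA^{-1/2}-I\bigr)A^{1/2}.
\]
By Sylvester's law of inertia, $H+W$ has as many eigenvalues above $z$ as
$A^{-1/2}HA^{-1/2}$ has above $1$. The non-zero eigenvalues of the latter are
those of the $k\times k$ matrix $\Theta V^\top A^{-1}V$, which tends to
$\Theta/y$ by Lemma~\ref{lem:iso} and polarization. So almost surely, for every
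such $y$,
\[
\#\{i:\lambda_i(H+W)>y+1/y\}=\#\{j:\theta_j>y\}\qquad\text{for all large }R.
\]
The map $y\mapsto y+1/y$ is an increasing bijection from $(1,\infty)$ to
$(2,\infty)$. Hence $\lambda_i(H+W)\to\theta_i+1/\theta_i$ if $i\le p$ and
$\theta_i>1$, and $\limsup\lambda_i(H+W)\le2$ otherwise. Finally, Weyl's
inequality gives $\lambda_i(H+W)\ge\lambda_{i+q}(W)$, and
$\liminf\lambda_{i+q}(W)\ge2$ by Lemma~\ref{lem:classical}(a).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Put $w_n=\tau_n^2/(t^2+\tau_n^2)$, so that $0<w_N<w_M\le1/2$. For $0<y\le t$,
put $d(y)=t/y-y/t\ge0$. As in (\ref{eq:idea}),
\[
r_n(y):=\frac{g_n^{-1}(y)}{g_n^{-1}(t)}=\frac yt+w_nd(y),
\qquad
e_n:=\frac{U_n}{g_n^{-1}(t)}=2\sqrt{w_n(1-w_n)}\le1 .
\]
By the AM--GM inequality, $r_n(y)\ge e_n$. Thus $r_n(|\theta_j|)=e_n$ whenever
$j\notin\cP_n\cup\cQ_n$, and (\ref{eq:def}) becomes a sum of $R$ terms,
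\begin{equation}\label{eq:sum}
\hsr(H_n)=\sum_{j=1}^kr_n(|\theta_j|)^2+(R-k)e_n^2 .
\end{equation}
We compare $n=M$ with $n=N$ term by term. For $j\in\cP_N\cup\cQ_N$, we use
$r_M+r_N\ge e_M+e_N\ge2e_Me_N$, which gives
\begin{equation}\label{eq:term}
r_M^2-r_N^2=(w_M-w_N)(r_M+r_N)\,d\ \ge\ c\,d,
\qquad c:=2e_Me_N(w_M-w_N).
\end{equation}
Each of the other $B_N$ terms equals $e_N^2$ for the server and is at least
$e_M^2$ for the client. Therefore
\begin{equation}\label{eq:short}
\hsr(H_M)-\hsr(H_N)\ \ge\
c\sum_{j\in\cP_N\cup\cQ_N}d(|\theta_j|)+B_N(e_M^2-e_N^2).
\end{equation}
Both $c$ and $e_M^2-e_N^2$ are positive and increasing in $w_M\in(w_N,1/2]$,
and nothing else on the right depends on $M$. Since $B_N\ge R-k>0$ and $w_M$
decreases with $M$, the bound is positive and decreases with $M$.

It remains to recognize (\ref{eq:short}) as (\ref{eq:main}). We have
$e_M^2-e_N^2=4(w_M-w_N)(1-w_M-w_N)$ and, with
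$D=g_M^{-1}(\theta_0)g_N^{-1}(\theta_0)=(t^2+\tau_M^2)(t^2+\tau_N^2)/t^2$,
\begin{equation}\label{eq:dict}
w_M-w_N=\frac{\tau_M^2-\tau_N^2}{D},\qquad
e_Me_N=\frac{4\tau_M\tau_N}{D},\qquad
1-w_M-w_N=\frac{t^2-\tau_M^2\tau_N^2/t^2}{D}.
\end{equation}
Substituting these, with $\tau_n=\sigma s_n$, completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:actual}}

\begin{proof}
By the strong law of large numbers,
$\|W\|_F^2/R=R^{-2}\sum_{i,j\le R}\xi_{ij}^2\to1$. Since
$\|H^R_{\rm true}\|_F$ is constant, $\|H_n^R\|_F^2/R\to\tau_n^2$.
Proposition~\ref{prop:eig} gives $\|H_n^R\|_2\to g_n^{-1}(t)$. This includes
the case $t=\tau_n$, where $g_n^{-1}(t)=U_n$. Hence $\sr(H_n^R)/R\to e_n^2/4$
almost surely, whereas $\hsr(H_n)/R\to e_n^2$ by (\ref{eq:sum}). The normalized
gap therefore tends to $(e_M^2-e_N^2)/4$. We saw above that this is positive
and decreases with $M$, and by (\ref{eq:dict}) it equals the limit in
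(\ref{eq:actual}).
\end{proof}

\subsection{Discussion on Theorem \ref{thm:main}}\label{app:disc}

The preceding proofs do not depend on this subsection. It records how the
theorem changes when the index sets of \cite{pk} are replaced by the true
outlier sets.

\begin{proposition}
Replace $\cP_n\cup\cQ_n$ by $\{j:|\theta_j|>\tau_n\}$ in (\ref{eq:def}), in
$B_n$ and in (\ref{eq:main}). Then Theorem~\ref{thm:main} holds unchanged if no
$|\theta_j|$ lies in $(\tau_N,\tau_M)$. In general it holds with the constant
$8$ replaced by $4$, and with no larger constant.
\end{proposition}

\begin{proof}
The term-by-term comparison changes only for $y=|\theta_j|\in(\tau_N,\tau_M)$,
where the difference of the two terms is now $e_M^2-r_N(y)^2$. For the constant
$4$, we need
\[
\phi(y):=e_M^2-r_N(y)^2-\tfrac c2\,d(y)\ge0\qquad\text{on }[\tau_N,\tau_M].
\]
Since $r_N^2$ and $d$ are convex, $\phi$ is concave, and it suffices to check
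the endpoints. We have $\phi(\tau_M)\ge0$ by (\ref{eq:term}), because
$r_M(\tau_M)=e_M$. From $r_N(\tau_N)=e_N$ and $e_Nd(\tau_N)=2(1-2w_N)$, we get
\[
\phi(\tau_N)=2(w_M-w_N)\bigl[(1-2w_M)+(1-e_M)(1-2w_N)\bigr]\ge0 .
\]
Positivity and monotonicity of the bound follow as before.

For optimality, take $p=q=1$, $\theta_1=\tau_M$ and $\theta_2=-y$ with
$y\in(\tau_N,\tau_M)$. The gap then exceeds the bound with constant $4$ by
exactly $\phi(y)$. Here $w_M=1/2$ and $e_M=1$, so $\phi(y)\to0$ as
$y\downarrow\tau_N$, while $c\,d(y)$ has a positive limit. Every larger
constant therefore fails for $y$ close to $\tau_N$.
\end{proof}

\end{document}
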